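\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remarks}{Remarks}
\newtheorem{discussion}{Discussion}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{A Short Proof of the Fairness and Regret Guarantees for Wireless Scheduling with Shorter Time-Scale Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wireless network can change transmission rates in every time slot, but it usually reassigns users to access points only once per frame. For this setting, Wu, Zeng and Li showed that a MaxWeight rule driven by virtual queues and Upper Confidence Bound (UCB) estimates has $O(\sqrt{K\log K})$ regret over $K$ frames, and no cumulative fairness violation once $K$ exceeds a constant. We give a short, self-contained proof of both results, for the same algorithm and the same parameters. It rests on one deterministic drift inequality, in which the slack multiplies the queue-lengths after the update. Reading this inequality at the frame where the queues peak gives fairness. Summing it over frames reduces the regret to a single standard UCB estimate. Both bounds improve: fairness holds on every sample path, and the leading regret term is smaller by a factor of order $\sqrt{T}$, where $T$ is the frame size.
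\end{abstract}

\begin{IEEEkeywords}
MaxWeight, Virtual Queues, Rate Adaptation, UCB, Sample-Path Fairness.
\end{IEEEkeywords}

\section{Introduction}
A network with several access points (APs) makes decisions at two speeds. Handovers are costly, so the assignment of users to APs is held fixed for a frame of $T$ slots. The rate of an active link can change in every slot, and the best rate has to be learned from transmission outcomes. The operator wants high throughput and must also serve each user for a prescribed fraction of the time.

Wu, Zeng and Li \cite{wu2026} proposed the OUTTA algorithm for this problem. Their main result has two parts: the cumulative fairness violation vanishes after a constant number of frames \cite[Proposition 1]{wu2026}, and the regret over $K$ frames is $O(\sqrt{K\log K})$ \cite[Proposition 2]{wu2026}. For the first part, they prove a negative drift and an increment bound for the norm of the queue vector, and then invoke an exponential moment bound from \cite{liu2021}. For the second, they run another drift analysis with a different Lyapunov function and estimate four error sums. Each part introduces its own auxiliary schedule and starts after its own initial phase.

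In this paper, we show that much less is needed. Our contributions are the following.
\begin{itemize}
\item We prove one drift inequality that is valid in every frame and on every sample path, and use it for both parts (cf. Lemma~\ref{lemma:drift}). Fairness follows by evaluating it at a single frame, with no exponential moments and no induction.
\item We handle the two time scales with one optimism inequality and one UCB estimate (cf. Lemma~\ref{lemma:ucb}). Each is applied once to the first slots of the frames and once to all slots. The only concentration result used is Hoeffding's inequality.
\item We recover both propositions of \cite{wu2026}, including their explicit constants, from sharper bounds (cf. Section~\ref{sec:alg}).
\end{itemize}

\emph{Note on Notation}: Vectors and arrays are in bold. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$ norm, and $z^+$ for $\max\{z,0\}$. For an $L\times N$ array $\mb{x}$, we put $x_n\triangleq\sum_l x_{l,n}$. Logarithms are natural.

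\section{Related Work}
Our argument draws on two areas, which we discuss in turn.

\subsection{Bandits with Fairness Constraints}
The authors of \cite{li2019} combined the UCB estimates of \cite{auer2002} with the virtual queues and drift-plus-penalty method of \cite{neely2010} to enforce minimum selection fractions. Lemma~\ref{lemma:ucb} is the usual sum of confidence widths from that line of work, taken along an arithmetic progression of slots. The time-varying parameters that produce zero violation come from \cite{liu2021}. So does the step of bounding the violation by the queue-length minus the accumulated tightening, which we keep.

The queue bounds in \cite{liu2021,wu2025,wu2026} rely on exponential moment estimates in the style of Hajek \cite{hajek1982}. In \cite{liu2021,wu2025}, the queue increments remain random after the action has been chosen. In \cite{wu2026} they do not, and our proof exploits this. Fairness guarantees that hold in every round were obtained in \cite{patil2019} for different algorithms, which play one arm per round on a single time scale.

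\subsection{Deterministic Queue Bounds}
It is known that Slater's condition can give deterministic bounds on multipliers and virtual queues. See \cite{nedic2009} for dual subgradient methods, \cite{neely2010universal} for sample-path Lyapunov drift in networks, and \cite{yu2020} for online convex optimization. The usual argument combines a negative drift above a threshold with a bound on the one-step overshoot of that threshold.

We instead attach the slack term to the updated queue-length. This resembles the treatment of the regularizer in composite mirror descent \cite{duchi2010}, which is also evaluated at the new iterate. Here it removes the overshoot step, and it removes the tightening parameter from the second-order term of the drift. The same inequality therefore serves for fairness and for regret, starting from the first frame.

\section{System Model}
We use the model of \cite{wu2026}. There are $N$ users, $L$ APs, and $M$ rates $0<r_1<\cdots<r_M$. Frame $k\geq0$ consists of the slots $kT,\ldots,(k+1)T-1$. A schedule is an array $\mb{S}\in\{0,1\}^{L\times N}$, where $S_{l,n}=1$ means that AP $l$ serves user $n$. The set $\mc{S}$ of feasible schedules is arbitrary, except that a user has at most one AP, i.e., $S_n\leq1$. Let $S_{\max}\triangleq\max_{\mb{S}\in\mc{S}}\sum_nS_n\leq N$.

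One schedule $\mb{S}(kT)\in\mc{S}$ is used throughout frame $k$, and each scheduled link picks one rate in each slot. We call a triple $a=(l,n,m)$ an \emph{arm}. We set $J_a(t)=1$, and say that $a$ is played, if link $(l,n)$ is scheduled and uses rate $r_m$ in slot $t$. Otherwise $J_a(t)=0$. Playing $a$ reveals a success indicator $X_a(t)\in\{0,1\}$ with unknown mean $\mu_a$ and delivers throughput $r_mX_a(t)$. The outcome vectors $(X_a(t))_a$ are i.i.d. over slots, and the decisions for a slot are made before its outcomes are seen. Define
\begin{align*}
y(t)\triangleq\sum_{a=(l,n,m)}r_m\mu_aJ_a(t),\qquad \theta_{l,n}\triangleq\max_m r_m\mu_{l,n,m}.
\end{align*}
These are the mean throughput of the decisions in slot $t$ and the best mean throughput of link $(l,n)$.

User $n$ should be served for a fraction $\lambda_n\in(0,1)$ of the time. The benchmark is the best stationary randomized schedule that meets these requirements with a margin $\delta>0$. Its mean $\mb{x}^*$ lies in the convex hull of $\mc{S}$ and solves
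\begin{align}
\label{eqn:benchmark}
\max_{\mb{x}\in\operatorname{conv}(\mc{S})}\ \ip{\bs{\theta}}{\mb{x}}\qquad\text{s.t.}\quad x_n\geq\lambda_n+\delta,\ \forall n.
\end{align}
As in \cite{wu2026}, this problem is assumed to be feasible. In particular, $\lambda_n+\delta\leq1$ for all $n$. The cumulative regret over $K$ frames is
\begin{align*}
\mathrm{Reg}(KT)\triangleq\sum_{t=0}^{KT-1}\bE\left[\ip{\bs{\theta}}{\mb{x}^*}-y(t)\right].
\end{align*}

\section{Algorithm and Performance Analysis}
\label{sec:alg}
In this section, we recall the algorithm and state its two guarantees. Its parameters are
\begin{align*}
c\triangleq4r_MLN^{1.5}+1,\qquad \epsilon_k\triangleq\frac{c}{2\sqrt{k+1}},\qquad v_0\triangleq\frac{\delta}{2},\qquad v_k\triangleq\delta\sqrt{k}\quad(k\geq1),
\end{align*}
where $v_k$ is the quantity $\eta_kT$ of \cite{wu2026}. The sequence $v_k$ is nondecreasing, and for $j\geq1$,
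\begin{align}
\label{eqn:param}
\frac{\delta}{2}\sqrt{j}\leq v_{j-1}\leq\delta\sqrt{j},\qquad c(\sqrt{j}-1)\leq\sum_{k=0}^{j-1}\epsilon_k\leq c\sqrt{j}.
\end{align}

Let $\wh{\mb{S}}(kT)$ be the schedule chosen in frame $k$. The virtual queues start from $Q_n(0)=0$ and obey
\begin{align}
\label{eqn:queue}
Q_n((k+1)T)=\left(Q_n(kT)+\lambda_n-\wh{S}_n(kT)+\epsilon_k\right)^+.
\end{align}
Let $H_a(t)\triangleq\sum_{\tau<t}J_a(\tau)$ count the plays of arm $a$ before slot $t$, and let $\ol{\mu}_a(t)$ be the average of their outcomes. The UCB estimates of an arm and of a link are
\begin{align*}
w_a(t)\triangleq\min\left\{\ol{\mu}_a(t)+\sqrt{\frac{3\log t}{2H_a(t)}},\,1\right\},\qquad u_{l,n}(t)\triangleq\max_m r_mw_{l,n,m}(t)\in[0,r_M],
\end{align*}
with $w_a(t)\triangleq1$ if $H_a(t)=0$.

\begin{algorithm}[H]
\caption{The OUTTA Algorithm of Wu, Zeng and Li \cite{wu2026}}
In each frame $k=0,1,\ldots$:
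\begin{enumerate}
\item Take $\wh{\mb{S}}(kT)$ to be a maximizer of $\sum_nQ_n(kT)S_n+v_k\ip{\mb{u}(kT)}{\mb{S}}$ over $\mb{S}\in\mc{S}$, and apply \eqref{eqn:queue}.
\item In each slot $t$ of the frame, let each scheduled link $(l,n)$ use a rate $r_m$ that maximizes $r_mw_{l,n,m}(t)$.
\end{enumerate}
\end{algorithm}

We begin with fairness.

\begin{proposition}[Cumulative Fairness Violation]
\label{prop:violation}
Let $g_0\triangleq c+N/\delta+\sqrt{N}c^2/\delta^2$. Under OUTTA, for every $K\geq1$, every user $n$, and every sample path,
\begin{align}
\label{eqn:violation}
\sum_{k=0}^{K-1}\left(\lambda_n-\wh{S}_n(kT)\right)\leq g_0-\sqrt{K}.
\end{align}
Consequently,
\begin{align}
\label{eqn:violation:mean}
\sum_{n=1}^{N}\left(\bE\left[T\sum_{k=0}^{K-1}\left(\lambda_n-\wh{S}_n(kT)\right)\right]\right)^+\leq NT\left(g_0-\sqrt{K}\right)^+.
\end{align}
\end{proposition}
\begin{IEEEproof}
The step that brings $\|\mb{Q}\|$ to its maximum has nonnegative drift, so our drift inequality bounds that maximum directly. Appendix~\ref{app:violation} gives the full argument.
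\end{IEEEproof}

\begin{remarks}
Proposition 1 of \cite{wu2026} is \eqref{eqn:violation:mean} with $g_0$ replaced by
\begin{align*}
g=c+\frac{N^{1.5}(6+\delta^2)}{\delta}+\frac{N^{1.5}c^2(1+\delta)}{\delta^2}+3N^{1.5}+\frac{74N^{2.5}}{\delta}\log\frac{18N}{\delta}.
\end{align*}
The first three terms of $g$ dominate those of $g_0$ and the others are positive, so that result follows. Our proof uses nothing about the estimates except $0\leq u_{l,n}(t)\leq r_M$. Hence \eqref{eqn:violation} holds for arbitrary sequences of transmission outcomes.
\end{remarks}

We now turn to the regret.

\begin{proposition}[Cumulative Regret]
\label{prop:regret}
Under OUTTA, for all $K,T\geq1$,
\begin{align}
\label{eqn:regret}
\mathrm{Reg}(KT)\leq{}&\frac{NT(1+\delta)c^3}{4\delta^3}+\frac{2NT\sqrt{K}}{\delta}+LMNr_M\left(T+1+\frac{2\pi^2}{3}\right)\nonumber\\
&+2(\sqrt{T}+1)\,r_M\sqrt{6LMNS_{\max}KT\log(KT)}.
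\end{align}
\end{proposition}
\begin{IEEEproof}
We sum the same drift inequality over frames. We then compare the benchmark with the first slot of each frame, and that slot with the rest of the frame. Appendix~\ref{app:regret} gives the full argument.
\end{IEEEproof}

\begin{remarks}
The bound in Proposition 2 of \cite{wu2026} is
\begin{align*}
&\frac{NT(2\delta+1)^2c^3}{16\delta^4}+2NT\sqrt{K}\left(\delta+\frac{3}{2\delta}\right)+LMNr_M\left(T+3+\frac{5\pi^2}{6}+(T+1)\log(KT)\right)\\
&\quad+(T+4)\,r_M\sqrt{6LMNS_{\max}KT\log(KT)}+\frac{Nr_MTc^2}{4\delta^2}+r_M\sqrt{\frac{3LMNS_{\max}KT}{2\log T}}.
\end{align*}
Its first four terms dominate the four terms of \eqref{eqn:regret} in order, because $4\delta(1+\delta)\leq(2\delta+1)^2$ and $2\sqrt{T}\leq T+1$. Thus that result follows too, and its condition $\epsilon_k\leq\delta$ is not needed. Appendix B of \cite{wu2026} ends with a slightly different expression, whose third and fourth terms have the coefficients $(T+1)(1+5\pi^2/12)$ and $2(T+1)$. It also dominates \eqref{eqn:regret}.
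\end{remarks}

\begin{discussion}
For a fixed network and a fixed $\delta$, the bound \eqref{eqn:regret} is $O(T\sqrt{K\log(KT)})$, while that of \cite{wu2026} is $O(T^{3/2}\sqrt{K\log(KT)})$. The gain comes from summing the scheduler's estimation error over only the $K$ slots in which the scheduler acts.
\end{discussion}

\section{Conclusion}
We derived the fairness and regret guarantees of OUTTA from one deterministic drift inequality and one UCB estimate, and obtained smaller bounds in both cases. The sample-path argument works because the virtual queues count scheduled frames, which the controller determines, and because the MaxWeight step is exact. We make no claim about the pick-and-compare variant that \cite{wu2026} evaluates by simulation.

\appendices

\section{Proof of Proposition \ref{prop:violation}}
\label{app:violation}
Let $V_k\triangleq\frac12\|\mb{Q}(kT)\|^2$. Both propositions rest on the following lemma, proved in Appendix~\ref{app:drift}. It holds whatever the sign of $\delta-\epsilon_k$.

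\begin{lemma}
\label{lemma:drift}
For every $k\geq0$ and every sample path,
\begin{align}
\label{eqn:drift}
V_{k+1}-V_k+(\delta-\epsilon_k)\|\mb{Q}((k+1)T)\|_1\leq\frac{N}{2}+v_k\ip{\mb{u}(kT)}{\wh{\mb{S}}(kT)-\mb{x}^*}.
\end{align}
\end{lemma}

For early frames, we simply bound a queue by its total arrivals. Since $\lambda_n\leq1-\delta$, \eqref{eqn:param} and \eqref{eqn:queue} give
\begin{align}
\label{eqn:arrivals}
Q_n(jT)\leq(1-\delta)j+c\sqrt{j}.
\end{align}

Choose $j\in\{1,\ldots,K\}$ to maximize $V_j$. As $V_0=0$, we have $V_j\geq V_{j-1}$. If $\sqrt{j}\geq c/\delta$, then $\epsilon_{j-1}\leq\delta/2$, and \eqref{eqn:drift} with $k=j-1$ gives
\begin{align*}
\frac{\delta}{2}\|\mb{Q}(jT)\|_1\leq\frac{N}{2}+\delta\sqrt{K}\,r_MS_{\max}.
\end{align*}
If $\sqrt{j}<c/\delta$, then every entry of $\mb{Q}(jT)$ is at most $c^2/\delta^2$ by \eqref{eqn:arrivals}. In both cases,
\begin{align*}
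Q_n(KT)\leq\|\mb{Q}(jT)\|\leq\frac{N}{\delta}+\frac{\sqrt{N}c^2}{\delta^2}+2r_MS_{\max}\sqrt{K}.
\end{align*}
Using $z^+\geq z$ in \eqref{eqn:queue}, summing over frames, and applying \eqref{eqn:param}, we obtain
\begin{align*}
\sum_{k=0}^{K-1}\left(\lambda_n-\wh{S}_n(kT)\right)\leq Q_n(KT)-c(\sqrt{K}-1)\leq g_0-(c-2r_MS_{\max})\sqrt{K}.
\end{align*}
Since $S_{\max}\leq N$, we have $c-2r_MS_{\max}\geq1$. This proves \eqref{eqn:violation}, and hence \eqref{eqn:violation:mean}.

\section{Proof of Proposition \ref{prop:regret}}
\label{app:regret}
We first bound the regret measured with the UCB estimates. Divide \eqref{eqn:drift} by $v_k$ and sum over $k<K$. Since $V_0=0$, $V_k\geq0$, and $v_k$ is nondecreasing, we have $\sum_{k<K}(V_{k+1}-V_k)/v_k\geq0$. Writing $j=k+1$, we get
\begin{align}
\label{eqn:scheduling}
\sum_{k=0}^{K-1}\ip{\mb{u}(kT)}{\mb{x}^*-\wh{\mb{S}}(kT)}
&\leq\sum_{j=1}^{K}\frac{N}{2v_{j-1}}+\sum_{j=1}^{K}\left(\frac{c}{2\sqrt{j}}-\delta\right)^+\frac{\|\mb{Q}(jT)\|_1}{v_{j-1}}\nonumber\\
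&\stackrel{(a)}{\leq}\frac{2N\sqrt{K}}{\delta}+\frac{N(1+\delta)c}{\delta^2}\int_0^\infty\left(\frac{c}{2\sqrt{z}}-\delta\right)^+dz\nonumber\\
&=\frac{2N\sqrt{K}}{\delta}+\frac{N(1+\delta)c^3}{4\delta^3}.
\end{align}
In step $(a)$, the first sum is bounded by \eqref{eqn:param}. The nonzero terms of the second sum have $\sqrt{j}<c/(2\delta)$, and for these \eqref{eqn:param} and \eqref{eqn:arrivals} give
\begin{align*}
\frac{\|\mb{Q}(jT)\|_1}{v_{j-1}}\leq\frac{2N}{\delta}\left((1-\delta)\sqrt{j}+c\right)\leq\frac{N(1+\delta)c}{\delta^2}.
\end{align*}

Next, we pass from the estimates to the true means. Define the estimation error in slot $t$ by
\begin{align}
\label{eqn:error}
D(t)\triangleq\sum_a\left[(\mu_a-w_a(t))^++J_a(t)(w_a(t)-\mu_a)^+\right].
\end{align}
Let $t$ be a slot of frame $k$. The rate rule gives $\ip{\mb{u}(t)}{\wh{\mb{S}}(kT)}-y(t)=\sum_{a=(l,n,m)}r_mJ_a(t)(w_a(t)-\mu_a)$. Also, $\theta_{l,n}-u_{l,n}(t)\leq r_M\sum_m(\mu_{l,n,m}-w_{l,n,m}(t))^+$ for every link. Together, these yield the optimism inequality
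\begin{align}
\label{eqn:optimism}
\ip{\bs{\theta}}{\mb{x}}-y(t)\leq\ip{\mb{u}(t)}{\mb{x}-\wh{\mb{S}}(kT)}+r_MD(t),\qquad\forall\,\mb{x}\in[0,1]^{L\times N}.
\end{align}
Apply it in slot $kT$ with $\mb{x}=\mb{x}^*$, and in slot $t$ with $\mb{x}=\wh{\mb{S}}(kT)$. Since $y(kT)\leq\ip{\bs{\theta}}{\wh{\mb{S}}(kT)}$, we get
\begin{align*}
\ip{\bs{\theta}}{\mb{x}^*}-y(kT)&\leq\ip{\mb{u}(kT)}{\mb{x}^*-\wh{\mb{S}}(kT)}+r_MD(kT),\\
y(kT)-y(t)&\leq r_MD(t).
\end{align*}
Adding these two lines, summing over all slots, and using \eqref{eqn:scheduling}, we find
\begin{align}
\label{eqn:decomposition}
\mathrm{Reg}(KT)\leq\frac{NT(1+\delta)c^3}{4\delta^3}+\frac{2NT\sqrt{K}}{\delta}+r_MT\sum_{k=0}^{K-1}\bE[D(kT)]+r_M\sum_{t=0}^{KT-1}\bE[D(t)].
\end{align}
One estimate, proved in Appendix~\ref{app:ucb}, covers both remaining sums.

\begin{lemma}
\label{lemma:ucb}
For all integers $p,P\geq1$,
\begin{align*}
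\sum_{i=0}^{P-1}\bE[D(ip)]\leq LMN\left(1+\frac{\pi^2}{3p^2}\right)+2\sqrt{6LMNS_{\max}P\log(pP)}.
\end{align*}
\end{lemma}

Inserting the cases $(p,P)=(T,K)$ and $(p,P)=(1,KT)$ into \eqref{eqn:decomposition}, and using $1/T\leq1$, proves \eqref{eqn:regret}.

\section{Proof of Lemma \ref{lemma:drift}}
\label{app:drift}
We drop the argument $kT$ and write $Q_n'\triangleq Q_n((k+1)T)$. Put $d_n\triangleq\lambda_n+\delta-\wh{S}_n\in[-1,1]$, so that \eqref{eqn:queue} reads $Q_n'=(Q_n+d_n-(\delta-\epsilon_k))^+$. The identity $(z^+)^2=z^+z$ gives
\begin{align*}
(Q_n')^2+(\delta-\epsilon_k)Q_n'=Q_n'(Q_n+d_n)\leq\tfrac12(Q_n')^2+\tfrac12(Q_n+d_n)^2.
\end{align*}
Expanding the last square and summing over $n$ shows that the left side of \eqref{eqn:drift} is at most $N/2+\sum_nQ_nd_n$. Finally,
\begin{align*}
\sum_nQ_nd_n\stackrel{(a)}{\leq}\sum_nQ_n(x_n^*-\wh{S}_n)\stackrel{(b)}{\leq}v_k\ip{\mb{u}}{\wh{\mb{S}}-\mb{x}^*}.
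\end{align*}
Step $(a)$ is the constraint in \eqref{eqn:benchmark}. Step $(b)$ holds because $\wh{\mb{S}}$ maximizes a linear weight over $\mc{S}$, and therefore over $\operatorname{conv}(\mc{S})$, which contains $\mb{x}^*$.

\section{Proof of Lemma \ref{lemma:ucb}}
\label{app:ucb}
Hoeffding's inequality \cite{hoeffding1963} states that the average of $h$ i.i.d. variables in $[0,1]$ differs from its mean by more than $b\geq0$ with probability at most $2e^{-2hb^2}$. Call arm $a$ \emph{bad} in slot $t$ if $H_a(t)\geq1$ and $|\ol{\mu}_a(t)-\mu_a|>\sqrt{3\log t/(2H_a(t))}$. No arm is bad in slot $0$. Each play is decided before its outcome is seen, so the observed outcomes of arm $a$ form an initial segment of an i.i.d. Bernoulli$(\mu_a)$ sequence. For $t\geq1$, a union bound over the values $h=1,\ldots,t$ of $H_a(t)$ shows that $a$ is bad in slot $t$ with probability at most $t\cdot2t^{-3}=2/t^2$.

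Now consider the slots $0,p,\ldots,(P-1)p$. Each summand of \eqref{eqn:error} is at most $1$, so the expected contribution of bad arms in these slots is at most
\begin{align*}
LMN\sum_{i\geq1}\frac{2}{(ip)^2}=\frac{LMN\pi^2}{3p^2}.
\end{align*}

If $a$ is not bad in slot $t$, then $w_a(t)\geq\mu_a$, so its summand vanishes unless $a$ is played. When $H_a(t)\geq1$, that summand is also at most $\sqrt{6\log t/H_a(t)}$. Suppose that $a$ is played in $P_a$ of the $P$ slots considered. At the $(h+1)$-th of these plays we have $H_a(t)\geq h$. The slots in which $a$ is not bad therefore contribute at most
\begin{align*}
1+\sum_{h=1}^{P_a-1}\sqrt{\frac{6\log(pP)}{h}}\leq1+2\sqrt{6P_a\log(pP)}.
\end{align*}
On every sample path $\sum_aP_a\leq S_{\max}P$, so $\sum_a\sqrt{P_a}\leq\sqrt{LMNS_{\max}P}$ by the Cauchy--Schwarz inequality. Summing over the $LMN$ arms completes the proof.

\end{document}
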